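# A SECTOR CRITERION FOR $D$-STABILITY OF ITERATED SUBDIRECT SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large models in ecology and control are often assembled from small blocks, and $D$-stability can be lost when the blocks are joined through single shared variables. We determine the families of real blocks, of arbitrary orders, for which this never happens. All iterated one-index subdirect sums of positive multiples of the blocks are $D$-stable if and only if two conditions hold: the blocks and their maximal proper principal submatrices are $D$-stable, and their delete/zero polynomials preserve a common sector $-\alpha\le\arg z\le\pi/2$ with $0\le\alpha\le\pi/2$. Consequently, the non-strict form of Kushel's sufficient condition $F(0,1)>0$ is necessary for this property, and the blocks may be examined two at a time. Each $\alpha\in(0,\pi/2]$ gives a different maximal class of $D$-stable matrices closed under such sums. For a one-parameter family of $4\times4$ blocks we find the exact threshold $27(5\sqrt5-11)$, which lies beyond the range of diagonal stability.

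## Introduction

A real square matrix $\mathbf A$ is *stable* if its eigenvalues have positive real parts. It is *$D$-stable* if $\mathbf{DA}$ is stable for every positive diagonal matrix $\mathbf D$. The notion comes from mathematical economics [3], and describes equilibria whose stability does not depend on the time scales of the variables.

Johnson [12] reduced $D$-stability of a stable matrix to the non-vanishing of $\det(\mathbf A+i\mathbf D)$. Recently, Kushel [16] expanded this determinant by deleting an index or setting its variable to zero. The first step produces two polynomials, $F(0,1)$ and $G(0,1)$. A stable matrix is $D$-stable if either of them is positive on the positive orthant, and Tests I and II of [16] certify this positivity. Neither condition is necessary for $D$-stability. We ask what they *are* necessary for.

Both polynomials describe a matrix as seen from one index. This suggests joining matrices at that index, which is the $1$-subdirect sum of Fallat and Johnson [10]. Repeating the operation with arbitrary positive weights gives a *tree* of blocks. The question then becomes: **for which families of blocks is every tree $D$-stable?**

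Our main goal is to answer this question for blocks of all orders. Theorem 4 gives a necessary and sufficient condition in terms of Kushel's polynomials and one angle $\alpha\in[0,\pi/2]$. It implies $F(0,1)\ge0$ at every index. By contrast, $G(0,1)\ge 0$ is neither necessary nor sufficient for $D$-stability of all trees. Theorem 5 shows that the angle cannot be eliminated: each $\alpha>0$ gives its own maximal class, and only one of these classes contains all diagonally stable matrices.

We also characterize each inequality separately (Theorem 2). A $D$-stable matrix satisfies $F(0,1)\ge0$ exactly when it stays $D$-stable after any diagonally stable matrix is attached at the distinguished index. It satisfies $G(0,1)\ge0$ exactly when the same holds for any sign-symmetric $P$-matrix.

The closest earlier results concern special blocks. Tridiagonal and acyclic $D$-stable matrices, which are trees of $2\times2$ blocks, are characterized in [8] and [5]. Arcak [1] treats diagonal stability of trees of cycles. Those papers decide the stability of one given matrix, while we consider all trees over arbitrary blocks. Jokić and Nakić [13] derive dissipativity of the components of an acyclic network, assuming an additive Lyapunov function. Our blocks need not have a diagonal Lyapunov function.

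Several ideas below have known sources. Section 3 is in the spirit of converse passivity theorems [9], [14] and of the necessity of phase multipliers [19]. Carrying a region of the complex plane through a gluing operation or a recursion is standard for partition functions [4], [20]. Lemma 5 is a three-lines argument, related to the convexity of coamoeba complements [17]. The estimate in Section 6.2 adapts the secant criterion (see [2]).

Section 1 gives the determinant identities, and Section 2 the facts on $D$-stability that we use. Section 3 treats a single junction. Section 4 proves the criterion for trees, Section 5 describes the maximal classes, and Section 6 contains explicit examples.

## 1. Matrix identities for subdirect sums

### 1.1. Preliminary definitions and notations

Blocks are real square matrices of order at least $2$, indexed by finite sets. We write $\mathbf A|_k$ for $\mathbf A$ with row and column $k$ deleted. The letters $d,d'$ denote vectors with positive entries, unless stated otherwise.

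Suppose that the index sets of $\mathbf A$ and $\mathbf B$ have exactly one common element $k$. The *subdirect sum* $\mathbf A\oplus_k\mathbf B$ is obtained by extending both matrices by zeros to the union of the index sets and adding them. Thus its $(k,k)$ entry is $a_{kk}+b_{kk}$. In $\mathbf A\oplus_k t\mathbf A$, the two copies of $\mathbf A$ share only their index $k$.

**Definition 1.** A *tree over* a family $\mathcal F$ is a matrix obtained by finitely many subdirect sums from relabeled positive multiples of members of $\mathcal F$. A single block is also a tree.

For a complex vector $z$ and a chosen index $k$, write
$$p(z)=p_{\mathbf A}(z):=\det(\mathbf A+\operatorname{diag}z)=z_kp_0+p_1 .$$
Here $p_0=\partial_kp=p_{\mathbf A|_k}$ is the "delete" branch and $p_1=p|_{z_k=0}$ is the "zero" branch. Neither depends on $z_k$. Put
$$F_k:=\operatorname{Re}(\overline{p_0}\,p_1),\qquad G_k:=\operatorname{Im}(\overline{p_0}\,p_1),\qquad s_k:=\frac{p_1}{p_0},\qquad r_k:=\frac p{p_0}=z_k+s_k .$$
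A superscript indicates the matrix when needed. For $k=n$ and $z=id$, the functions $F_k$ and $G_k$ are the polynomials $F(0,1)$ and $G(0,1)$ of [16]. We have
$$\overline{p_0}\,p=|p_0|^2z_k+F_k+iG_k, \tag{1}$$
$$s_k^{t\mathbf A}(z)=t\,s_k^{\mathbf A}(z/t)\qquad(t>0). \tag{2}$$

### 1.2. Determinant expansions

**Lemma 1.** *Let $\mathbf M=\mathbf A\oplus_k\mathbf B$. Let $z$ be the variables of $\mathbf A$, let $w$ be those of $\mathbf B|_k$, and write $p_{\mathbf B}=z_kq_0+q_1$. Then*
$$p_{\mathbf M}(z,w)=p_{\mathbf A}(z)q_0(w)+p_0(z)q_1(w).$$
*If $q_0(w)\ne0$, let $\tilde z$ be $z$ with $z_k$ replaced by $z_k+s_k^{\mathbf B}(w)$. Then, for every index $j$ of $\mathbf A$,*
$$p_{\mathbf M}=q_0(w)\,p_{\mathbf A}(\tilde z),\qquad \partial_jp_{\mathbf M}=q_0(w)\,(\partial_jp_{\mathbf A})(\tilde z). \tag{3}$$
*In particular, $s_k^{\mathbf M}=s_k^{\mathbf A}+s_k^{\mathbf B}$.*

**Proof.** The Schur complement of $\mathbf B|_k+\operatorname{diag}w$ in $\mathbf M+\operatorname{diag}(z,w)$ is $\mathbf A+\operatorname{diag}\tilde z$. This gives (3), and the first identity follows by continuity. $\square$

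For positive $c_1,\dots,c_{n-1}$, define an $n\times n$ matrix $\mathbf C(c)$ as follows. Its diagonal and its last column consist of ones. The entries below the diagonal in column $l$ equal $1-c_l$, and all other entries are zero. For $0<\kappa<1$ and $0\le\theta<\pi$, put
$$\mu_\kappa(\theta):=2\arctan\bigl(\kappa\tan(\theta/2)\bigr).$$

**Lemma 2.** *All principal minors of $\mathbf C(c)$ are positive, and*
$$p(z)=z_n\prod_{j<n}(1+z_j)+\prod_{j<n}(c_j+z_j),\qquad s_n=\prod_{j<n}\frac{c_j+z_j}{1+z_j}.$$
*For a positive number $c\neq1$, let $\kappa=|1-\sqrt c|/(1+\sqrt c)$. On the ray $\arg\zeta=\theta\in(0,\pi)$, the argument of $(c+\zeta)/(1+\zeta)$ fills $(0,\mu_\kappa(\theta)]$ if $c<1$, and $[-\mu_\kappa(\theta),0)$ if $c>1$.*

**Proof.** Solve the first $n-1$ equations of $(\mathbf C(c)+\operatorname{diag}z)x=0$ with $x_n=1$. Put $u_j=1+\sum_{l\le j}(1-c_l)x_l$. Equation $j$ reads $(1+z_j)x_j+u_{j-1}=0$, so $u_j=u_{j-1}(c_j+z_j)/(1+z_j)$. Since $s_n=u_{n-1}$ and $p_0=\prod_{j<n}(1+z_j)$, both formulas follow. The principal minors are the coefficients of $p$, so they are positive.

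For $\zeta=\rho e^{i\theta}$,
$$\rho^{-1}(c+\zeta)(1+\bar\zeta)=\rho+c/\rho+(1+c)\cos\theta+i(1-c)\sin\theta .$$
Hence the argument has the sign of $1-c$, tends to $0$ as $\rho\to0$, and is extremal at $\rho=\sqrt c$. There the quotient equals $\sqrt c\,\omega/\bar\omega$, where $\omega=(1+\sqrt c)\cos\frac\theta2+i(1-\sqrt c)\sin\frac\theta2$. $\square$

## 2. Basic results on $D$-stability

Since $p$ has real coefficients, $\mathbf A$ is $D$-stable if and only if
$$p(\lambda d)\ne0\quad\text{for all }d\text{ and all }\lambda\text{ with }\operatorname{Re}\lambda\ge0,\ \operatorname{Im}\lambda\ge0. \tag{4}$$

**Theorem 1 (Johnson [12]).** *A stable matrix is $D$-stable if and only if $p(id)\neq0$ for all $d$.*

We also use the following known facts.

- A $D$-stable matrix has nonnegative principal minors [18] and positive determinant. Hence $p>0$ on $[0,\infty)^n$.
- A matrix $\mathbf B$ is *diagonally stable* if $\mathbf{EB}+\mathbf B^T\mathbf E$ is positive definite for some positive diagonal $\mathbf E$. Such matrices are $D$-stable [11]. They include all $2\times2$ *$P$-matrices* (matrices with positive principal minors).
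- A matrix is *sign-symmetric* if its minors satisfy $B\binom IJB\binom JI\ge0$ whenever $|I|=|J|$. Sign-symmetric $P$-matrices are $D$-stable [7], [11].

The last two classes are closed under taking principal submatrices.

**Lemma 3.**

1. *If $\mathbf A\oplus_k\mathbf A$ is $D$-stable, then so is $\mathbf A|_k$.*
2. *Let $\mathbf A$ and $\mathbf B|_k$ be $D$-stable, and let $\det\mathbf B>0$. Then $\mathbf A\oplus_k\mathbf B$ is $D$-stable provided that*
$$p_0(id)\bigl(i\delta+t\,s_k^{\mathbf B}(id')\bigr)+p_1(id)\ne0\quad\text{for all }d,d'\text{ and all }\delta,t>0. \tag{5}$$

**Proof.** 1. Give the same variables to both copies. By Lemma 1 the determinant becomes $p_0(z_kp_0+2p_1)$, so (4) for the sum implies (4) for $\mathbf A|_k$.

2. Let $\mathbf L_t$ be $\mathbf A\oplus_kt\mathbf B$ with the rows belonging to $\mathbf B|_k$ divided by $t$. By Lemma 1, (2) and (5), $\mathbf L_t$ has no nonzero imaginary eigenvalue for $t>0$. Also,
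$$\det\mathbf L_t=\det\mathbf A\det\mathbf B|_k+t\det\mathbf A|_k\det\mathbf B>0 .$$
As $t\to0$, the matrix $\mathbf L_t$ tends to a block triangular matrix with stable diagonal blocks $\mathbf A$ and $\mathbf B|_k$. By continuity of eigenvalues, $\mathbf L_1=\mathbf A\oplus_k\mathbf B$ is stable. Theorem 1 now applies. $\square$

**Definition 2.** A matrix $\mathbf A$ is *non-degenerate* if $\mathbf A$ and all its submatrices $\mathbf A|_k$ are $D$-stable.

## 3. Analyzing one junction

**Theorem 2.** *Let $\mathbf A$ be $D$-stable and let $k$ be one of its indices.*

1. *$F_k(id)\ge0$ for all $d$ if and only if $\mathbf A\oplus_k\mathbf B$ is $D$-stable for every diagonally stable $\mathbf B$.*
2. *$G_k(id)\ge0$ for all $d$ if and only if $\mathbf A\oplus_k\mathbf B$ is $D$-stable for every sign-symmetric $P$-matrix $\mathbf B$.*

*Here $\mathbf B$ may be attached by any of its indices.*

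**Proof.** 1. Let $\mathbf B$ be diagonally stable. If all $\operatorname{Re}z_j\ge0$ and $x\ne0$, then
$$\operatorname{Re}\,x^*\mathbf E(\mathbf B+\operatorname{diag}z)x>0. \tag{6}$$
Take $z_k=0$ and $x_k=1$. Choose the other $x_j$ so that $(\mathbf B+\operatorname{diag}z)x$ vanishes outside position $k$. Its $k$th entry is then $s_k^{\mathbf B}(z)$, so (6) gives $\operatorname{Re}s_k^{\mathbf B}(z)>0$.

Assume $F_k(id)\ge0$ for all $d$. If $p_0(id)=0$, then $p_1(id)\ne0$ because $\mathbf A$ is $D$-stable. Otherwise, by (1), the expression in (5) multiplied by $\overline{p_0}$ has positive real part. In both cases (5) holds, and Lemma 3 applies.

Conversely, let $F_k(id)<0$ for some $d$. Then $-s_k^{\mathbf A}(id)-i$ lies in the open right half-plane. By Lemma 2 and (2), it equals $s_k^{\mathbf B}(id')$ for some $d'$ and some $2\times2$ matrix $\mathbf B=t\mathbf C(c)$. By (3), the determinant of the sum vanishes at the corresponding point with $z_k=i$.

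2. Let $\mathbf B$ be a sign-symmetric $P$-matrix and put $\mathbf D=\operatorname{diag}d$. By the Cauchy–Binet formula,
$$|p_{\mathbf B}(id)|^2=(\det\mathbf D)^2\det\bigl(\mathbf I+(\mathbf D^{-1}\mathbf B)^2\bigr)=\sum_{|I|=|J|}B\binom IJB\binom JI\prod_{j\notin I}d_j\prod_{j\notin J}d_j .$$
The coefficient of the first power of $d_k$ is $2G_k^{\mathbf B}(id)$. Thus $\operatorname{Im}s_k^{\mathbf B}(id)\ge0$. If $G_k(id)\ge0$ for all $d$, then (5) follows as in Part 1, with imaginary parts in place of real parts.

Conversely, let $G_k(id)<0$ for some $d$. Choose $\delta>0$ such that $\zeta=-s_k^{\mathbf A}(id)-i\delta$ lies in the open upper half-plane. The matrix
$$\mathbf B_0=\begin{pmatrix}1&1&0\\1&1&1\\1&1&1\end{pmatrix} \tag{7}$$
is totally nonnegative, and its function $s_2$ is $z_1z_3/((1+z_1)(1+z_3))$. For $z_1=z_3=i\rho$ with $\rho>0$, the argument of $s_2$ fills $(0,\pi)$.

Totally positive matrices are dense among totally nonnegative ones [21], and they are sign-symmetric $P$-matrices. By the intermediate value theorem, for such a matrix close to $\mathbf B_0$ the function $s_2(i\rho,i\rho)$ still attains the argument of $\zeta$. By (2), some positive multiple $\mathbf B$ satisfies $s_2^{\mathbf B}(id')=\zeta$. Attaching $\mathbf B$ by its middle index gives a zero of the determinant with $z_k=i\delta$. $\square$

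When a matrix is attached to itself, the two inequalities become the endpoints of a one-parameter family.

**Theorem 3.** *For a $D$-stable matrix $\mathbf A$ and an index $k$, the following are equivalent.*

(i) *$\mathbf A\oplus_kt\mathbf A$ is $D$-stable for all $t>0$.*

(ii) *$t_1\mathbf A\oplus_k\dots\oplus_kt_m\mathbf A$ is $D$-stable for all $m$ and all $t_1,\dots,t_m>0$.*

(iii) *$\mathbf A|_k$ is $D$-stable, and for some $\theta\in[0,\pi/2]$,*
$$\cos\theta\,F_k(id)+\sin\theta\,G_k(id)\ge0\quad\text{for all }d. \tag{8}$$

**Proof.** Clearly (ii) implies (i).

(i) $\Rightarrow$ (iii). By Lemma 3, $\mathbf A|_k$ is $D$-stable. Hence the values $r_k(id)$ are defined and form a connected set $V$. By Lemma 1 and (2), $v+tv'\ne0$ for $v,v'\in V$ and $t>0$. So the directions of the points of $V$ form an arc without opposite points, and $V$ lies in a half-plane $\operatorname{Re}(e^{-i\theta}v)\ge0$.

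Letting $d\to0$ shows that this half-plane contains $1$. Letting $d_k\to\infty$ shows that it contains $i$. Hence we may take $\theta\in[0,\pi/2]$, and $d_k\to0$ gives (8).

(iii) $\Rightarrow$ (ii). By Lemma 3 and induction on $m$, it is enough to show that $i\delta+\sum_lt_ls_k(id^{(l)})\ne0$ for all positive data. If $\theta>0$, the product of this number with $e^{-i\theta}$ has positive real part. If $\theta=0$, the number can vanish only when every $s_k(id^{(l)})$ is purely imaginary. Since $\mathbf A$ is $D$-stable, these values then have nonnegative imaginary parts, so the sum is again nonzero. $\square$

## 4. Analyzing trees

### 4.1. Invariant sectors

For $\alpha,\beta\ge0$ with $\alpha+\beta\le\pi$, let
$$K(\alpha,\beta):=\{\rho e^{i\varphi}:\rho\ge0,\ -\alpha\le\varphi\le\beta\}.$$
We call such a sector $K$ *invariant* for $\mathbf A$ if, for every $k$, we have $F_k(z)+iG_k(z)\in K$ whenever all $z_j\in K$.

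**Lemma 4.** *Let $K=K(\alpha,\beta)$ with $\alpha+\beta>0$.*

1. *$K$ is invariant if and only if, for every $k$, we have $p(z)\ne0$ whenever $z_k\notin-K$ and $z_j\in\operatorname{int}K$ for $j\neq k$.*
2. *If $K$ is invariant and $\alpha+\beta<\pi$, then $p$ and all $\partial_kp$ have no zeros in $(K\setminus\{0\})^n$.*

**Proof.** 1. Let $K$ be invariant, and put $K'=K\setminus(-K)$. This set contains $\operatorname{int}K$. Suppose $p(z)=0$, where $z_k\notin-K$ and $z_j\in K'$ for $j\ne k$. By (1), $|p_0|^2z_k\in-K$. Hence $p_0=0$, and then $p_1=0$.

So $p$ remains zero when $z_k$ is replaced by any point of $K'$. The same argument now applies to each other coordinate in turn. Therefore $p$ vanishes on $(K')^n$, which is impossible since $p$ contains the monomial $z_1\cdots z_n$.

Conversely, let $z_j\in\operatorname{int}K$ for $j\ne k$. If $p_0\neq0$, the zero $z_k=-s_k$ must lie in $-K$, so $F_k+iG_k\in K$. If $p_0=0$, then $F_k+iG_k=0$. Invariance follows by continuity.

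2. Now $K'=K\setminus\{0\}$, so the claim about $p$ has just been proved. Suppose that $p_0=\partial_kp$ vanishes at $z\in(K')^n$. Then $p_1(z)\ne0$. Fix $j\ne k$ and regard $p_0/p_1$ as a function of the $j$th variable. It is either constant or a Möbius map, and it vanishes at $z_j$.

By invariance, this function maps a small half-disc centered at $z_j$ into $K(\beta,\alpha)$, a sector of opening less than $\pi$. A conformal map cannot do this, so the function is identically zero. Moving the coordinates one by one, we find that $p_0$ vanishes on $(K')^n$. This is again impossible. $\square$

The next lemma allows us to shrink an invariant sector.

**Lemma 5.** *Let $\mathbf A$ be non-degenerate. Then $K(0,0)$ is invariant. Moreover, let $K(\alpha_0,\beta_0)$ and $K(\alpha_1,\beta_1)$ be invariant, with $\alpha_0\le\alpha_1$ and $\beta_0\le\beta_1$. Put*
$$\alpha_t=(1-t)\alpha_0+t\alpha_1,\qquad \beta_t=(1-t)\beta_0+t\beta_1 .$$
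*Then $K(\alpha_t,\beta_t)$ is invariant for $0\le t\le1$.*

**Proof.** Fix $k$. Both $p_0$ and $p_1$ are positive on the nonnegative orthant, which proves the first claim.

For the second, we may assume $\alpha_1+\beta_1>0$ and $0<t<1$. Put $S=\operatorname{int}K(\alpha_1,\beta_1)$. By Lemma 4, $p$ has no zeros in $S^n$. The nonzero polynomials $p_0$ and $p_1$ are the limits of $p/z_k$ as $z_k\to\infty$ and of $p$ as $z_k\to0$. By Hurwitz's theorem they have no zeros in $S^{n-1}$. Thus $s_k$ is holomorphic and nonzero there, with argument in $[-\alpha_1,\beta_1]$.

Take $z_j\in\operatorname{int}K(\alpha_t,\beta_t)$ for $j\ne k$, and write $\arg z_j=\lambda_j\beta_t-(1-\lambda_j)\alpha_t$ with $0<\lambda_j<1$. Extend $\alpha_\tau,\beta_\tau$ affinely to complex $\tau$, and put
$$z_j(\tau)=|z_j|\exp\bigl(i\lambda_j\beta_\tau-i(1-\lambda_j)\alpha_\tau\bigr),\qquad0\le\operatorname{Re}\tau\le1 .$$
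Then $z(t)=z$, and $z_j(\tau)\in K(\alpha_\sigma,\beta_\sigma)$ for $\sigma=\operatorname{Re}\tau$. All $z_j(\tau)$ lie in $S$, except when $\sigma=\alpha_0=\beta_0=0$. In that case they are positive, and so are $p_0$ and $p_1$.

Hence $h(\tau)=\arg s_k(z(\tau))$ is bounded and continuous on the closed strip, and harmonic inside it. On both boundary lines, invariance gives $-\alpha_\sigma\le h(\tau)\le\beta_\sigma$. These bounds are themselves bounded harmonic functions of $\tau$. By the maximum principle for a strip, they hold throughout.

Taking $\tau=t$ gives $s_k(z)\in K(\alpha_t,\beta_t)$. Invariance follows by continuity of $F_k+iG_k$. $\square$

### 4.2. The classes $\mathcal C_\alpha$

For $0\le\alpha\le\pi/2$, put
$$K_\alpha:=K(\alpha,\pi/2),\qquad W_\alpha:=\{\zeta\ne0:-\alpha<\arg\zeta\le\pi/2\}.$$

**Definition 3.** The class $\mathcal C_\alpha$ consists of the non-degenerate matrices, of all orders, for which $K_\alpha$ is invariant. Explicitly, invariance means that for every $k$,
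$$F_k(z)\ge0,\qquad\sin\alpha\,F_k(z)+\cos\alpha\,G_k(z)\ge0\qquad\text{for all }z\in K_\alpha^{n-1}. \tag{9}$$

For $\alpha<\pi/2$, no stability needs to be checked in advance. Indeed, by Lemma 4 and (4), a matrix satisfying (9) is non-degenerate as soon as $\mathbf A$ and all $\mathbf A|_k$ are nonsingular. By the argument following (6), the class $\mathcal C_{\pi/2}$ contains all diagonally stable matrices.

**Lemma 6.** *A matrix belongs to $\mathcal C_\alpha$ if and only if, for every $k$:*

(a) *$p$ and $\partial_kp$ have no zeros in $[0,\infty)^n\cup W_\alpha^n$;*

(b) *$r_k$ maps $W_\alpha^n$ into $W_\alpha$.*

**Proof.** Condition (a) implies non-degeneracy by (4). Letting $z_k\to0$ in (b) gives $s_k\in K_\alpha$ on $W_\alpha^{n-1}$, and (9) follows by continuity.

Conversely, let $\mathbf A\in\mathcal C_\alpha$, and let $q$ be $p$ or $\partial_kp$. By non-degeneracy, $q$ has no zeros on the nonnegative orthant or at the points $id$. By Lemma 4 and Hurwitz's theorem, it has no zeros in $(\operatorname{int}K_\alpha)^n$.

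Suppose $q(z)=0$ with $z\in W_\alpha^n$. Not all coordinates of $z$ are purely imaginary. Freeze those that are. The resulting polynomial in the other variables is a limit of polynomials without zeros in the product of the open sectors, and it has a zero there. By Hurwitz's theorem it vanishes identically. So $q$ vanishes at a point $id$, a contradiction. This proves (a).

On $W_\alpha^n$ we now have $s_k\in K_\alpha$. If $\alpha<\pi/2$, then $W_\alpha+K_\alpha\subset W_\alpha$, which gives (b). If $\alpha=\pi/2$, then (b) can fail only if $r_k(z)=-i\delta$ with $\delta\ge0$. Replacing $z_k$ by $z_k+i\delta$ would then give a zero of $p$ in $W_\alpha^n$, contrary to (a). $\square$

### 4.3. The criterion

**Theorem 4.** *Let $\mathcal F$ be any family of real square matrices of orders at least $2$. The following are equivalent.*

(i) *Every tree over $\mathcal F$ is $D$-stable.*

(ii) *$\mathcal F\subset\mathcal C_\alpha$ for some $\alpha\in[0,\pi/2]$.*

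*If (ii) holds, every tree over $\mathcal F$ belongs to $\mathcal C_\alpha$.*

**Proof.** (ii) $\Rightarrow$ (i). The class $\mathcal C_\alpha$ is closed under relabeling and positive multiples. Let $\mathbf A,\mathbf B\in\mathcal C_\alpha$ and $\mathbf M=\mathbf A\oplus_k\mathbf B$. We verify (a) and (b) for $\mathbf M$ at an index $j$. By symmetry, we may assume that $j$ is an index of $\mathbf A$.

Use the notation of Lemma 1. If all coordinates of $(z,w)$ lie in $W_\alpha$, then $q_0(w)\neq0$ and $\tilde z_k=r_k^{\mathbf B}(z_k,w)\in W_\alpha$. By (3), $p_{\mathbf M}$ and $\partial_jp_{\mathbf M}$ are nonzero, and their quotient is $r_j^{\mathbf A}(\tilde z)\in W_\alpha$. If all coordinates are nonnegative, then $q_0(w)>0$ and $\tilde z_k>0$, so both polynomials are positive. Thus $\mathbf M\in\mathcal C_\alpha$.

(i) $\Rightarrow$ (ii). We may assume that $\mathcal F$ is nonempty. If $\mathbf M$ is a tree, so is $\mathbf M\oplus_k\mathbf M$. By Lemma 3, every tree is therefore non-degenerate.

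**Step 1: a common sector.** Let $U$ consist of the numbers $i\delta$ with $\delta>0$ and of all values $r_k^{\mathbf M}(id)$, taken over all trees $\mathbf M$, all indices $k$ and all $d$. By (2) and Lemma 1, $U$ is closed under positive multiples and sums. By $D$-stability, $0\notin U$. So $U$ is a convex cone contained in a closed half-plane.

Its closure contains $i$ and the positive numbers $r_k^{\mathbf M}(0)$. Hence the closure is a sector $K(\alpha_1,\beta_1)$ with $\beta_1\ge\pi/2$, and consequently $\alpha_1\le\pi/2$.

**Step 2: invariance.** Fix $\mathbf A\in\mathcal F$, an index $k$, and points $z_j\in U$ for $j\ne k$. Each $z_j$ has the form $i\delta_j$ or $i\delta_j+s^{\mathbf M_j}_j(id^{(j)})$, where $\mathbf M_j$ is a suitably labeled tree. In the second case, attach $\mathbf M_j$ to $\mathbf A$ at $j$. Call the resulting tree $\mathbf M$.

Repeated use of (3) gives $p_{\mathbf M}(id)=q\,p_{\mathbf A}(z)$ for the corresponding $d$. Here $z_k=id_k$, and $q\ne0$ does not depend on $d_k$. Since $\mathbf M$ is non-degenerate, we get $p_0(z)\ne0$ and $id_k+s_k^{\mathbf A}(z)\in U$. Let $d_k\to0$ and use continuity of $F_k+iG_k$. It follows that $K(\alpha_1,\beta_1)$ is invariant for $\mathbf A$.

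**Step 3: shrinking.** Apply Lemma 5 to $K(0,0)$ and $K(\alpha_1,\beta_1)$ with $t=\pi/(2\beta_1)$. Then $K(t\alpha_1,\pi/2)$ is invariant for every $\mathbf A\in\mathcal F$. This is (ii) with $\alpha=t\alpha_1$. $\square$

**Corollary 1.** *Suppose that every tree over $\mathcal F$ is $D$-stable. Then every such tree, and in particular every member of $\mathcal F$, satisfies $F_k(id)\ge0$ for all $k$ and $d$. Moreover, it remains $D$-stable after any nonnegative diagonal matrix is added.*

**Proof.** The first claim is part of (9). For the second, let $x\in[0,\infty)^n$ and take $\lambda$ as in (4). Then $x+\lambda d\in[0,\infty)^n\cup W_\alpha^n$, so $p(x+\lambda d)\neq0$ by Lemma 6. $\square$

**Corollary 2.** *Every tree over $\mathcal F$ is $D$-stable if and only if, for all $\mathbf A,\mathbf B\in\mathcal F$, every tree over $\{\mathbf A,\mathbf B\}$ is $D$-stable.*

**Proof.** Necessity is clear. For sufficiency, consider the sets $\{\alpha:\mathbf A\in\mathcal C_\alpha\}$ for $\mathbf A\in\mathcal F$. Each is an interval by Lemma 5. Each is closed, because (9) passes to the limit in $\alpha$ at interior points of the sector. By Theorem 4 these compact intervals meet pairwise, so they have a common point. Apply Theorem 4 again. $\square$

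## 5. Maximal classes of $D$-stable matrices

Call a class of $D$-stable matrices *closed* if it contains every tree over itself. By Theorem 4, each $\mathcal C_\alpha$ is closed, and each closed class lies in some $\mathcal C_\alpha$. We now show that every positive angle is needed.

**Theorem 5.** *The classes $\mathcal C_\alpha$, $0<\alpha\le\pi/2$, are pairwise distinct maximal closed classes. They are exactly the maximal closed classes that contain a matrix with $a_{jk}a_{kj}<0$ for some $j,k$.*

**Proof.** Fix $0<\alpha<\pi/2$. We construct $\mathbf X_\alpha,\mathbf Y_\alpha\in\mathcal C_\alpha$ such that $\mathbf X_\alpha\notin\mathcal C_{\alpha'}$ for $\alpha'<\alpha$, and $\mathbf Y_\alpha\notin\mathcal C_{\alpha'}$ for $\alpha'>\alpha$.

Let $\mathbf X_\alpha$ be the $2\times2$ matrix $\mathbf C(c)$ with $c>1$ and $\kappa=\tan(\alpha/2)$. Its polynomial $p$ is symmetric in the two variables. By Lemma 2, on $K_{\alpha'}$ the argument of either $s_k$ fills $[-\alpha,\mu_\kappa(\alpha')]$, and $\mu_\kappa(\alpha')\le\pi/2$. Hence $\mathbf X_\alpha\in\mathcal C_{\alpha'}$ exactly when $\alpha'\ge\alpha$.

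To construct $\mathbf Y_\alpha$, take a positive integer $N$ and define $\kappa\in(0,1)$ by
$$N\mu_\kappa(\pi/2)+\mu_\kappa(\alpha)=\pi/2. \tag{10}$$
As $N\to\infty$, we have $\kappa\to0$ and $2N\kappa\to\pi/2$. Therefore
$$N\mu_\kappa(\alpha)+\mu_\kappa(\pi/2)\longrightarrow\frac\pi2\tan\frac\alpha2<\alpha ,$$
where the inequality follows from strict convexity of the tangent on $[0,\pi/4]$. Fix $N$ so large that
$$N\mu_\kappa(\alpha)+\mu_\kappa(\pi/2)<\alpha,\qquad\varepsilon:=\mu_\kappa(\pi-\alpha)<\pi/2-\alpha. \tag{11}$$
Let $\mathbf Y_\alpha=\mathbf C(c,\dots,c,1/c)$, of order $n=N+2$, where $c=\bigl(\frac{1-\kappa}{1+\kappa}\bigr)^2$.

We check the condition of Lemma 4, Part 1, using $p=(z_n+s_n)\prod_{j<n}(1+z_j)$. Let $z_1,\dots,z_{n-1}\in K_\alpha$. By Lemma 2, (10) and (11), the arguments of any subset of the factors of $s_n$ have sum in $[-\alpha,\pi/2]$. In particular $s_n\in K_\alpha$, which settles the case $k=n$.

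Now let $k<n$ and $z_k\notin-K_\alpha$, with the other variables in $\operatorname{int}K_\alpha$. Then $|\arg z_k|<\pi-\alpha$, so the argument of the $k$th factor is at most $\varepsilon$ in absolute value. Thus $s_n$ is nonzero and has an argument differing from $\arg z_n$ by at most $\pi/2+\alpha+\varepsilon<\pi$. Hence $p\ne0$.

So $K_\alpha$ is invariant. Since $\mathbf Y_\alpha$ is a $P$-matrix and $\alpha<\pi/2$, it belongs to $\mathcal C_\alpha$. For $\alpha'>\alpha$, the function $s_n$ attains on $K_{\alpha'}^{n-1}$ the argument $N\mu_\kappa(\pi/2)+\mu_\kappa(\alpha')\in(\pi/2,\pi)$. Hence $\mathbf Y_\alpha\notin\mathcal C_{\alpha'}$.

It follows that $\mathcal C_\alpha\subset\mathcal C_{\alpha'}$ forces $\alpha'=\alpha$. The same is true of $\mathcal C_{\pi/2}$, since it contains all the matrices $\mathbf X_\alpha$. Every closed class lies in some $\mathcal C_{\alpha'}$, so this proves maximality and distinctness.

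Finally, the off-diagonal entries of $\mathbf X_\alpha$ have product $1-c<0$. No matrix in $\mathcal C_0$ has such a pair. Indeed, put $z_j=i$ and let the other variables of $s_k$ tend to $+\infty$. Then $\operatorname{Im}s_k\ge0$ gives $a_{jk}a_{kj}/(a_{jj}^2+1)\ge0$ in the limit. $\square$

## 6. Examples

### 6.1. Blocks of order at most three

For a $3\times3$ $P$-matrix, put $\Delta_k=\det\mathbf A|_k$, $m_k=\sqrt{a_{kk}\Delta_k}$ for $k=1,2,3$, and $m_0=\sqrt{\det\mathbf A}$. These numbers also appear in the known criteria for $D$-stability [6] and diagonal stability [15] in order three.

**Proposition 1.** *Let $\mathcal F$ consist of $D$-stable $P$-matrices of orders $2$ and $3$. Every tree over $\mathcal F$ is $D$-stable if and only if each member of order $3$ satisfies*
$$2\max(m_0,m_1,m_2,m_3)\le m_0+m_1+m_2+m_3. \tag{12}$$
*In that case $\mathcal F\subset\mathcal C_{\pi/2}$.*

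**Proof.** For a $2\times2$ $P$-matrix $\mathbf B$, the function $s_2=(b_{22}z_1+\det\mathbf B)/(z_1+b_{11})$ maps the closed right half-plane into a compact subset of the open one. The same holds for $s_1$. Hence $\mathbf B\in\mathcal C_{\pi/2}$. Also, on $K_{\pi/2}^2$ the function $|p_{\mathbf B}|$ is bounded below by a positive multiple of $(1+|z_1|)(1+|z_2|)$.

Consequently, each member of order $3$ is non-degenerate, and its functions $s_k$ are bounded on $K_{\pi/2}^2$. By the maximum principle in each variable, it belongs to $\mathcal C_{\pi/2}$ if $F_k(id)\ge0$ for all $k$ and all *real* $d$. Direct expansion gives
$$F_3(id)=\Delta_3\det\mathbf A+a_{33}d_1^2d_2^2+a_{22}\Delta_1d_1^2+a_{11}\Delta_2d_2^2+(m_1^2+m_2^2-m_3^2-m_0^2)d_1d_2 .$$
Minimize $F_3/|d_1d_2|$ separately over $|d_1d_2|$ and $|d_1/d_2|$. The minimum is
$$(m_1+m_2)^2-(m_3-m_0)^2\ \text{ if }d_1d_2>0,\qquad(m_3+m_0)^2-(m_1-m_2)^2\ \text{ if }d_1d_2<0 .$$
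Nonnegativity of the first expression, for all three choices of the index, is equivalent to (12). It is necessary by Corollary 1. Conversely, (12) makes both expressions nonnegative for every index, so Theorem 4 applies with $\alpha=\pi/2$. $\square$

For the matrix (7), the same formulas give $m_2=1$ and $m_0=m_1=m_3=0$. So totally positive matrices close to it violate (12). Thus a tree of weighted copies of one totally positive matrix can fail to be $D$-stable, although the block satisfies $G_k(id)\ge0$ at every index.

### 6.2. Parameter-dependent analysis

In order four, angles below $\pi/2$ are needed, and the inequalities $F_k(id)\ge0$ are no longer sufficient. Both facts can be seen on a line in the family of [16, Section 7.4]:
$$\mathbf A_\gamma=\begin{pmatrix}1&0&0&-\gamma\\1&1&0&0\\1&1&1&0\\1&1&1&1\end{pmatrix},\qquad p(z)=\prod_{j=1}^4(1+z_j)+\gamma z_2z_3,\qquad\gamma>0 .$$

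**Proposition 2.**

1. *$\mathbf A_\gamma$ is a $D$-stable $P$-matrix for all $\gamma>0$. It is not diagonally stable for $\gamma\ge4$.*
2. *At any index, inequality (8) holds if and only if $\gamma\max\{\cos^3\frac{\pi+\theta}3,\ \sin^2\frac\theta2\}\le\cos\theta$.*
3. *Every tree over $\{\mathbf A_\gamma\}$ is $D$-stable if and only if*
$$\gamma\le\gamma_*:=27(5\sqrt5-11)=4.869\ldots$$

**Proof.** For $z$ with nonzero coordinates, put $w=(z_1,1/z_2,1/z_3,z_4)$. Then $p(z)=0$ means
$$\prod_{j=1}^4(1+w_j)=-\gamma. \tag{13}$$
This equation is preserved by exchanging $z_1,z_4$, by exchanging $z_2,z_3$, and by the map $z\mapsto(1/\bar z_2,1/\bar z_1,1/\bar z_4,1/\bar z_3)$. These maps only permute the arguments of the coordinates. Hence, in Parts 2 and 3, it is enough to consider $k=4$.

**Part 1.** All coefficients of $p$ are positive. Let $z=\lambda d$ with $\lambda\ne0$ as in (4). Two factors in (13) have arguments in $[0,\pi/2)$, and the other two in $(-\pi/2,0]$. So (13) fails, and $\mathbf A_\gamma$ is $D$-stable. For $\gamma\ge4$, the choice $1+w_j=\gamma^{1/4}e^{i\pi/4}$ gives a zero of $p$ with all $\operatorname{Re}z_j\ge0$. By (6), a diagonally stable matrix has no such zero.

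**Part 2.** With $\varphi_1,\varphi_2,\varphi_3$ ranging independently over $(0,\pi/2)$,
$$\operatorname{Re}\bigl(e^{-i\theta}s_4(id)\bigr)=\cos\theta+\gamma\cos\varphi_1\cos\varphi_2\cos\varphi_3\cos\chi,\qquad\chi=\varphi_2+\varphi_3-\varphi_1-\theta .$$
The product of cosines is negative only when $|\chi|>\pi/2$. If $\chi>\pi/2$, its absolute value increases as $\varphi_1\to0$. In the limit it is a product of cosines of three acute angles with sum $\pi+\theta$, whose supremum is $\cos^3\frac{\pi+\theta}3$. If $\chi<-\pi/2$, let $\varphi_2,\varphi_3\to0$ instead. We obtain two angles with sum $\pi-\theta$, and the supremum is $\sin^2\frac\theta2$.

**Part 3.** For $0<\alpha\le\pi/2$, put
$$\psi=\frac\pi8+\frac\alpha4,\qquad\Gamma(\alpha)=\frac{\sin^3\alpha}{\sin^4\psi}.$$

We first show that $K_\alpha$ is invariant when $\gamma\le\Gamma(\alpha)$. Suppose that (13) holds with $z_1,z_2,z_3\in\operatorname{int}K_\alpha$ and $z_4\notin-K_\alpha$. The angles $\varphi_j=\arg(1+w_j)$ have sum $\pm\pi$. If the sum is $-\pi$, replace $w$ by $\bar w$. Then $\sum\varphi_j=\pi$, and $\theta_j-\pi<\arg w_j<\theta_j$ for all $j$, where $(\theta_1,\dots,\theta_4)$ is one of
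$$(\tfrac\pi2,\alpha,\alpha,\pi-\alpha),\quad(\tfrac\pi2,\alpha,\alpha,\tfrac\pi2),\quad(\alpha,\tfrac\pi2,\tfrac\pi2,\tfrac\pi2),\quad(\alpha,\tfrac\pi2,\tfrac\pi2,\alpha).$$
The first two vectors cover the case without conjugation, and the last two cover the other case.

It follows that $0<\theta_j-\varphi_j<\pi$ and $|1+w_j|\sin(\theta_j-\varphi_j)>\sin\theta_j$. By concavity of $\log\sin$,
$$\gamma>\frac{\prod_j\sin\theta_j}{\sin^4\bigl(\frac14(\sum_j\theta_j-\pi)\bigr)} .$$
The right side is $\Gamma(\alpha)$, $\sin^2\alpha/\sin^4(\alpha/2)$ or $\sin\alpha/\sin^4\psi$. Each is at least $\Gamma(\alpha)$, because $\alpha/2\le\psi\le\pi/4$. By Lemma 4, $K_\alpha$ is therefore invariant when $\gamma\le\Gamma(\alpha)$.

This bound is sharp for $\alpha\ge\pi/6$. Let $\gamma>\Gamma(\alpha)$, take the first of the four vectors, and put
$$w_j=\rho-1+\rho\,e^{i\theta_j}\frac{\sin(\theta_j-\psi)}{\sin\psi},\qquad\rho=\bigl(\gamma/\Gamma(\alpha)\bigr)^{1/4}>1 .$$
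Since $\psi\le\theta_j$, we have $0\le\arg w_j<\theta_j$. Moreover, $1+w_j=\rho\,e^{i(\theta_j-\psi)}\sin\theta_j/\sin\psi$, so (13) holds. By Lemma 4, $K_\alpha$ is not invariant.

If $\alpha<\pi/6$ and $\gamma\ge4$, then $K_\alpha$ is not invariant either. Indeed, for $z_1=i$ and $z_2,z_3\to+\infty$, the function $s_4$ tends to $1+\gamma/2-i\gamma/2$, whose argument is less than $-\pi/6$.

It remains to maximize $\Gamma$ on $[\pi/6,\pi/2]$. With $u=\sin^2\psi\in[\frac14,\frac12]$, we have $\sin\alpha=8u-8u^2-1$ and
$$\Gamma=\frac{(8u-8u^2-1)^3}{u^2}.$$
The derivative in $u$ has the sign of $1+4u-16u^2$. The maximum is thus attained at $u=(1+\sqrt5)/8$ and equals $\gamma_*$. The corresponding angle satisfies $\sin\alpha=\frac34(\sqrt5-1)<1$.

Since this angle is below $\pi/2$, the $P$-matrix $\mathbf A_\gamma$ belongs to $\mathcal C_\alpha$ for all $\gamma\le\gamma_*$. For $\gamma>\gamma_*$ it belongs to no class $\mathcal C_\alpha$. Theorem 4 completes the proof. $\square$

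By Part 2, the inequality $G_k(id)\ge0$ fails at every index for every $\gamma>0$. The other conditions separate as follows.

| Range of $\gamma$ | $F_k(id)\ge0$ | (8) for some $\theta$ | All trees $D$-stable | Diagonally stable |
|---|---|---|---|---|
| $4\le\gamma\le\gamma_*$ | yes | yes | yes | no |
| $\gamma_*<\gamma\le8$ | yes | yes | no | no |
| $8<\gamma\le6+4\sqrt3$ | no | yes ($\theta=\pi/6$) | no | no |

## Conclusions

The polynomials of the first delete/zero step give an exact criterion for $D$-stability of all trees over a family of blocks. Inequalities on the individual blocks, with one common angle, thereby certify matrices of unbounded order, including matrices that are not diagonally stable. Three limitations remain.

- The criterion concerns all trees and all weights together. A particular tree may be $D$-stable when the criterion fails.
- We give no efficient procedure for checking (9) on large blocks.
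- We do not know whether $\mathcal C_0$ is maximal. By Theorem 4, it is the only possible maximal closed class not listed in Theorem 5.
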